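# The Cost of Many Nodes in Fair Energy Harvesting: Sharp Regret for Maximin Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that charges $p$ sensor nodes over $m$ channels must learn which channel best serves the weakest node. Ghosh, Verma and Hanawal modeled this task as *Maximin Multi-Armed Bandits* and stated regret bounds that do not depend on $p$. We show that regret must grow with $p$, and we determine how. An Upper Confidence Bound (UCB) algorithm that pools evidence across nodes attains the exact leading term of the gap-dependent regret. This holds even when $p$ grows with the horizon $n$, provided each channel underserves $p^{o(1)}$ nodes. The same algorithm attains the minimax rate $\Theta(\sigma\sqrt{mn\log(2p)})$ under $\sigma$-sub-Gaussian noise. As $p\to\infty$, a second algorithm gives the minimax constant exactly for two channels and to within 1% for many channels.

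**Index Terms:** Multi-Armed Bandits, Upper Confidence Bound, Energy Harvesting, Fairness, Minimax Regret

## I. Introduction

A dedicated radio frequency source can keep a sensor network alive by charging its nodes remotely. The energy a node harvests is random and depends on the channel used. Since the network needs all of its nodes, the source should find the channel whose smallest mean harvest is largest.

Ghosh, Verma and Hanawal [1] introduced this problem as Maximin Multi-Armed Bandits (Maximin MAB). For their algorithm, Maximin UCB, they state the regret bound
$$\mathcal R_n\le 3\sum_i\Delta_i+\sum_{i:\Delta_i>0}\frac{16\sigma^2\log n}{\Delta_i},\tag{1}$$
where $\Delta_i$ is the gap of channel $i$. They deduce $\mathcal R_n\le 8\sigma\sqrt{mn\log n}+3\sum_i\Delta_i$.

Their proof bounds the probability that some node is underestimated by a product over the nodes, where a sum is needed. With the sum and confidence parameter $1/(pn^2)$, their argument gives
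$$\mathcal R_n\le 3\sum_i\Delta_i+\sum_{i:\Delta_i>0}\frac{8\sigma^2\log(pn^2)}{\Delta_i}.\tag{2}$$

The number of nodes has two opposite effects. One poorly served node is harder to notice in a large network, but several poorly served nodes expose a bad channel faster than one does. Our contributions quantify both effects:

- In Section III, we give *Pooled Maximin UCB*. The leading term of its regret is at least four times smaller than that of (2), and it shrinks further when several nodes are underserved. Its worst-case bound has no $\log n$ factor. We also give *Perturbed Maximin UCB*, which has a smaller worst-case constant.
- In Section IV, we prove lower bounds that match the leading term, the worst-case rate and, exactly or nearly, the worst-case constant. They imply that no policy satisfies (1) for all $p$.

**Related Work:** For $p=1$, the optimal logarithmic regret is due to Lai and Robbins [2], and the minimax rate was attained by Audibert and Bubeck [3]. Lattimore [4], [5] combined these guarantees using a confidence level that depends on the counts of all arms. We use that device and adapt his treatment of the optimal arm in Lemma 3. For fixed $p$, our leading term reduces to the Burnetas–Katehakis constant [6], so that special case is not new. These results do not cover growing $p$.

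Confidence bounds on a minimum that pool several means appear in [7], [8]. Our thresholded sum follows the multi-stream detection statistics of Xie and Siegmund [9] and Chan [10]. Our lower bounds combine the change of measure of [2] with mixture and truncation arguments from sparse detection [10], [11]. The second algorithm uses exponential weights [12] and random perturbation [13], [14], and its analysis trades regret against squared estimation error, as in [15].

UCB rules for scalarized vector rewards go back to [16]. Related models with other objectives include max-min group identification [17], egalitarian assignment [18] and Pareto regret [19].

## II. Problem Setting

There are $m\ge2$ channels, $p\ge1$ nodes and a known horizon $n\ge\max\{m,3\}$. In each round the source selects one channel. The $s$-th selection of channel $i$ reveals $X_i^{(s)}=(X_{ij}^{(s)})_{j\in[p]}$. As in [1], all these variables are independent, they are identically distributed in $s$, and $X^{(s)}_{ij}-\mu_{ij}$ is centered and $\sigma$-sub-Gaussian. An instance is *Gaussian* if $X_{ij}^{(s)}\sim\mathcal N(\mu_{ij},\sigma^2)$.

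Let $\nu_i=\min_j\mu_{ij}$, $\mu^*=\max_i\nu_i$ and $\Delta_i=\mu^*-\nu_i$. If $T_i(t)$ counts the selections of channel $i$ in the first $t$ rounds, the regret is
$$\mathcal R_n=\sum_i\Delta_i\,\mathbb E[T_i(n)].$$

Write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The *deficit* of node $j$ on channel $i$ is $d_{ij}=(\mu^*-\mu_{ij})_+$, so that $\Delta_i=\max_jd_{ij}$. For $\Delta_i>0$, define
$$N_i(S)=\frac{2\sigma^2(\log n+|S|\log p)}{\sum_{j\in S}d_{ij}^2},\qquad N_i=\min_{\emptyset\ne S\subseteq[p]}N_i(S).$$
We will show that $N_i$ is the number of selections needed to discard channel $i$. Each node in $S$ contributes its squared deficit as evidence and costs $\log p$ to locate.

## III. Algorithms

Let $\hat\mu_{ij}^{(s)}$ be the mean of the first $s$ samples of node $j$ on channel $i$. For $\beta\ge0$, define
$$u_i(s,\beta)=\frac{4\sigma}{\sqrt s}+\max\left\{\theta:\ \sum_{j=1}^p\left(\frac{s(\theta-\hat\mu_{ij}^{(s)})_+^2}{2\sigma^2}-\log p\right)_+\le\beta\right\}.\tag{3}$$
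The sum is nondecreasing and piecewise quadratic in $\theta$, so (3) can be computed by sorting the empirical means. Both algorithms break ties by the smallest channel number.

> **Pooled Maximin UCB**
> 1. **Input:** $m,p,\sigma,n$.
> 2. Select every channel once.
> 3. For $t=m+1,\dots,n$, writing $T_i=T_i(t-1)$:
>    - Compute $H_i=\sum_{k=1}^m\min\{T_k,T_i\}$ for every $i$.
>    - Select the channel maximizing $U_i(t)=u_i(T_i,\log(n/H_i))$.

The second algorithm uses weighted averages over nodes as upper estimates of $\nu_i$. Fix $\varepsilon$ such that $1/\varepsilon\ge4$ is an integer, and put
$$n_0=n/m,\qquad \eta=\sigma\sqrt{2\log (p)/n_0},\qquad B=\lceil\varepsilon n_0\rceil,\qquad K=4/\varepsilon^3 .$$
Split the first $KB$ samples of each channel into $K$ consecutive batches of size $B$. A *schedule* is a vector $\lambda\in\{0,\varepsilon\eta,2\varepsilon\eta,\dots,\eta/\varepsilon\}^K$. Write $\lambda(l)=\lambda_k$ when sample $l$ is in batch $k$. Define probability vectors on the nodes, and batch averages, by
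$$q^\lambda_{il}(j)\propto\exp\Big(-\sigma^{-2}\sum_{l'<l}\lambda(l')X_{ij}^{(l')}\Big),\qquad A_{ik}(\lambda)=\frac1B\sum_{l\in\text{batch }k}\langle q^\lambda_{il},X_i^{(l)}\rangle .$$
Let $c_i(s)=u_i(s,\log_+(n_0/s))$ and
$$w_i(s)=\begin{cases}\min\{c_i(s),\ \min_\lambda A_{ik}(\lambda)\}&\text{if }k=\lfloor s/B\rfloor\in[K],\\ c_i(s)&\text{otherwise.}\end{cases}$$
Finally, let $\alpha_2=1/4$ and $\alpha_m=(1+\sqrt2)/8$ for $m\ge3$.

> **Perturbed Maximin UCB**
> 1. **Input:** $m,p,\sigma,n,\varepsilon$. Set $R=\sigma\sqrt{8\alpha_m(m-1)\log(p)/n}$.
> 2. Draw $\zeta_1,\dots,\zeta_m$ independently and uniformly from $[0,1]$. If $m=2$, take $\zeta_2=1-\zeta_1$ instead.
> 3. Select every channel once.
> 4. For $t=m+1,\dots,n$, select the channel maximizing $w_i(T_i(t-1))-R\zeta_i$.

The number of schedules depends only on $\varepsilon$, but it is very large. This algorithm is meant to identify the minimax constant and is not practical.

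### A. Regret Analysis

Below, $C$ denotes an absolute constant whose value may change between appearances. Let $\kappa=\log p+(\log n)/p$, which is at least $1+\log\log n$ for every $p$. All proofs are in the Appendix.

**Theorem 1.** *On every instance, Pooled Maximin UCB satisfies*
$$\mathcal R_n\le2\sum_i\Delta_i+\sum_{i:\Delta_i>0}\left[\Big(1+\frac C{\sqrt\kappa}\Big)\Delta_iN_i+\frac{C\sigma^2\log(np)}{\Delta_i}\min\Big\{1,\sqrt{\frac{mN_i}{n}}\Big\}\right].$$

Taking $S$ to be a single worst node gives $\Delta_iN_i\le2\sigma^2\log(np)/\Delta_i$. Hence the bound never exceeds (2) by more than an absolute factor.

If $m$ and the gaps are fixed and $\log p\le n^{o(1)}$, the bound is $(1+o(1))\sum_i\Delta_iN_i$. For example, if $k$ nodes have deficit $\Delta_i$ and the others have none, then
$$\Delta_iN_i=\frac{2\sigma^2}{\Delta_i}\Big(\frac{\log n}{k}+\log p\Big).$$

The next two results concern the worst case.

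**Theorem 2.** *On every instance, Pooled Maximin UCB satisfies*
$$\mathcal R_n\le\sigma\sqrt{2(m-1)n\log p}+19\sigma\sqrt{mn}+\sum_i\Delta_i .$$

**Theorem 3.** *Fix $\sigma$ and $\varepsilon$. Let $p\to\infty$ and $n/(m\log p)\to\infty$, with $m\ge2$ arbitrary. Uniformly over instances with means in $[0,1]$, Perturbed Maximin UCB satisfies*
$$\mathcal R_n\le\big(\sqrt{2\alpha_m}+C\sqrt\varepsilon+o(1)\big)\,\sigma\sqrt{(m-1)n\log p}.$$

## IV. Lower Bounds

Fix $m$ and $\sigma$, and let $p=p_n$ satisfy $\log p\le n^{o(1)}$. Call a sequence of policies *consistent* if, for every compact $J\subset(0,\infty)$, its regret is at most $n^{o(1)}$ uniformly over Gaussian instances whose positive gaps lie in $J$. Pooled Maximin UCB is consistent by Theorem 1.

**Theorem 4.** *Fix $0<d_-\le d_+$. For each $n$, let $d$ be an $m\times p$ matrix with zero first row and entries in $\{0\}\cup[d_-,d_+]$. Suppose each row has at most $k$ nonzero entries, where $k=O(p^\gamma)$ for every $\gamma>0$. For every consistent sequence of policies, there are Gaussian instances whose deficits equal $d$ up to a permutation of each row, and on which*
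$$\mathcal R_n\ge(1-o(1))\sum_{i:\Delta_i>0}\Delta_iN_i .$$

The condition on $k$ holds whenever $k$ is bounded, and whenever $k=p^{o(1)}$. In this range, no bound in terms of the deficits can have a smaller leading term than Theorem 1.

**Theorem 5.** *Let $\ell_2=1/\sqrt2$ and $\ell_m=(1-\frac1{4m})\frac4{3\sqrt3}$ for $m\ge3$. For all $m,p,n$ and every policy, the largest regret over Gaussian instances with means in $[0,\sigma\sqrt{2m\log(2p)/n}]$ is at least*
$$\max\Big\{C^{-1}\sigma\sqrt{mn\log(2p)},\ \ (\ell_m-o(1))\,\sigma\sqrt{(m-1)n\log p}\Big\}.$$
*Here $o(1)$ depends only on $p$ and vanishes as $p\to\infty$.*

Let $\mathcal R_n^*$ be the minimax regret over instances with means in $[0,1]$. Theorems 2 and 5 give
$$\mathcal R_n^*=\Theta\big(\sigma\sqrt{mn\log(2p)}\big)\quad\text{whenever } n\ge m\max\{2\sigma^2\log(2p),\sigma^{-2}\}.$$
In the regime of Theorem 3, letting $\varepsilon\downarrow0$ bounds the limit points of $\mathcal R_n^*/(\sigma\sqrt{(m-1)n\log p})$ as follows.

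| Channels | Lower bound | Upper bound |
|---|---|---|
| $m=2$ | $1/\sqrt2$ | $1/\sqrt2$ |
| fixed $m\ge3$ | $(1-\frac1{4m})\frac{4}{3\sqrt3}$ | $\frac12\sqrt{1+\sqrt2}$ |
| $m\to\infty$ | $0.7698\ldots$ | $0.7768\ldots$ |

Finally, fix $n\ge24m$ and let $p\to\infty$. The instances constructed for Theorem 5 have a common gap $\Delta\to\infty$ and regret at least $n\Delta/4$. Both bounds stated in [1] are at most $n\Delta/8+O(1)$ on these instances, so no policy satisfies either of them for all $p$.

## V. Conclusion and Future Extensions

We determined how the regret of Maximin MAB depends on the number of nodes. A suboptimal channel costs $\Delta_iN_i$ to leading order, and the minimax regret has order $\sigma\sqrt{mn\log(2p)}$. One index policy attains both.

Two questions remain open. The exact minimax constant is not determined for $m\ge3$, and Theorem 4 does not cover channels that underserve a number of nodes polynomial in $p$. We have not optimized the lower-order constants, and we make no empirical claims about short horizons.

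## VI. Appendix

We rescale so that $\sigma=1$ and take channel 1 to be optimal. If $S_s$ is a sum of $s$ independent centered 1-sub-Gaussian variables, Ville's inequality gives
$$\mathbb P\{\exists s:\ \lambda S_s-\lambda^2s/2\ge y\}\le e^{-y}\qquad(\lambda,y\in\mathbb R).$$
In particular, $\mathbb P\{S_s\ge z\sqrt s\}\le e^{-z^2/2}$ for $z\ge0$.

Put $a=\sqrt{2\log p}$. Fix a node $j_i$ with $\mu_{ij_i}=\nu_i$, and let $z_i(s)=\hat\mu_{ij_i}^{(s)}-\nu_i$. Keeping only this node in (3) gives
$$u_i(s,\beta)\le\nu_i+z_i(s)+(a+4+\sqrt{2\beta})/\sqrt s.\tag{4}$$

In sums, $r$ ranges over $\{1,2,4,\dots\}$. We use two elementary bounds:
$$\Delta_i^2N_i\ge2\kappa\ge2,\qquad \sum_r re^{-rx^2/2}\le\sum_r2\int_{r/2}^re^{-vx^2/2}dv\le\frac4{x^2}.\tag{5}$$
The first follows from $d_{ij}\le\Delta_i$ and $|S|\le p$.

**Lemma 1.** *For an optimal channel $k$, any $r\ge1$ and any $x,\beta\ge0$,*
$$\mathbb P\{\exists s\in[r,2r):\ u_k(s,\beta)<\mu^*-x\}\le e^{-\beta-rx^2/2}/500 .$$

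*Proof.* Fix $j$. Put $S_s=s(\mu_{kj}-\hat\mu_{kj}^{(s)})$ and $Y_j=\max_{r\le s<2r}S_s/\sqrt s$.

Suppose $S_s\ge z\sqrt s$ with $z\ge0$. Let $l$ be an integer nearest to $z\sqrt{2r/s}\in[z,\sqrt2z]$, and let $\lambda=l/\sqrt{2r}$. Then
$$\lambda S_s-\lambda^2s/2\ge z^2/2-(\lambda\sqrt s-z)^2/2\ge z^2/2-1/8 .$$
At most $z/2+2$ values of $l$ can occur, so $\mathbb P\{Y_j\ge z\}\le(z/2+2)e^{1/8-z^2/2}$.

Let $h=x\sqrt r$ and $Y_j'=Y_j-4-h$. Take $z=4+h+v$ with $v\ge0$. Since $z/2+2\le4e^{h+v}$ and $4e^{1/8-8}<1/600$,
$$\mathbb P\{Y'_j\ge v\}\le e^{-v^2/2-3v-h^2/2}/600.$$
The variables $V_j=((Y_j')_+^2/2-\log p)_+$ are independent, and
$$\mathbb E[e^{V_j};V_j>0]\le\frac1p\Big(\mathbb P\{Y_j'>0\}+\int_0^\infty ve^{v^2/2}\,\mathbb P\{Y'_j>v\}\,dv\Big)\le\frac{e^{-h^2/2}}{540p}=:q.$$

If $u_k(s,\beta)<\mu^*-x$, the sum in (3) exceeds $\beta$ at $\theta=\mu^*-x-4/\sqrt s$. As $\mu_{kj}\ge\mu^*$ for all $j$, this forces $\sum_jV_j>\beta$. Apply Markov's inequality and expand over the nonempty set of indices with $V_j>0$. The probability is at most $e^{-\beta}((1+q)^p-1)\le e^{-\beta-h^2/2}/500$. ∎

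Let $W_0=\sup_s(\mu^*-c_1(s))_+$. Apply Lemma 1 with $\beta=\log_+(n_0/(2r))$ and sum over $r$ using (5). This gives
$$\mathbb P\{W_0>x\}\le\frac m{nx^2},\qquad \mathbb EW_0\le2\sqrt{m/n}.\tag{6}$$

For Pooled Maximin UCB, let $W=\max_{m<t\le n}(\mu^*-\max_iU_i(t))_+$, with $W=0$ if $n=m$. Since $H_1\le\min\{n,mT_1\}$, we have $W\le W_0$.

For $\Delta_i>0$, let
$$\tau_i(x)=\min\{s\ge1:\ u_i(s,\log n)<\mu^*-x\}.$$
This is nondecreasing in $x$ and depends only on the samples of channel $i$. As long as the largest index stays at or above $\mu^*-x$, channel $i$ is selected at most $\tau_i(x)$ times.

**Lemma 2.** *Let $x_i=1/(2\sqrt{N_i})$. Then, in $L^2(\mathbb P)$,*
$$\|\tau_i(x_i)-1\|_2\le(1+C/\sqrt\kappa)N_i,\qquad \|\tau_i(\Delta_i/2)-1\|_2\le C\log(np)/\Delta_i^2 .$$

*Proof.* Fix $S$ with $D=(\sum_{j\in S}d_{ij}^2)^{1/2}>0$, and fix $x\ge0$ with $y:=x\sqrt{|S|}/D\le1/2$. Put $b=\sqrt{2(\log n+|S|\log p)}$ and $\rho=(2\kappa)^{-1/2}$. Then $1\le\sqrt{|S|}\le\rho b$.

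If $\tau_i(x)>s$, then (3) at $\theta=\mu^*-x-4/\sqrt s$ gives $\sum_{j\in S}(\theta-\hat\mu_{ij}^{(s)})_+^2\le b^2/s$. Take the inner product with the nonnegative unit vector $(d_{ij}/D)_{j\in S}$, whose entries sum to at most $\sqrt{|S|}$. We obtain
$$\sqrt s\sum_{j\in S}\frac{d_{ij}}D(\hat\mu^{(s)}_{ij}-\mu_{ij})\ \ge\ (1-y)D\sqrt s-b-4\sqrt{|S|}.$$
The left side is centered and 1-sub-Gaussian. The right side is at least $z\ge0$ once
$$s\ge s(z):=N_i(S)\,(1+4\rho+\rho z)^2/(1-y)^2.$$
Taking $s=\lceil s(z)\rceil$ gives $\mathbb P\{\tau_i(x)-1\ge s(z)\}\le e^{-z^2/2}$.

So $\tau_i(x)-1$ is stochastically dominated by $s(Z)$, where $\mathbb P\{Z>z\}=e^{-z^2/2}$. Since $\|Z\|_4=8^{1/4}<2$,
$$\|\tau_i(x)-1\|_2\le N_i(S)(1+6\rho)^2/(1-y)^2.$$
For the first claim, take a minimizing $S$ and $x=x_i$, so that $y\le\rho/2$. For the second, take $S=\{j_i\}$ and $x=\Delta_i/2$. ∎

**Lemma 3.** *If $\Delta_{\min}$ is the smallest positive gap, then*
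$$n\,\mathbb E[W;\,W>\Delta_{\min}/2]\le C\sum_{i:\Delta_i>0}(1+\sqrt{N_i}).$$

*Proof.* Let $m^*$ be the number of optimal channels and $h=\lceil m^*/2\rceil$. Fix $x>0$ and put $G(r)=\sum_{i:\Delta_i>0}\min\{r,\tau_i(x)\}$.

On $\{W>x\}$, consider the first round in which all indices are below $\mu^*-x$. At least $h$ optimal channels then have count at most $2n/m^*$. An optimal channel $k$ with count in $[r,2r)$ has $H_k\le2(m^*r+G(r))$. So at least $h$ optimal channels satisfy the event of Lemma 1 for some dyadic $r\le2n/m^*$, with $\beta=\log_+\frac{n}{2(m^*r+G(r))}$.

Condition on the samples of the suboptimal channels. These events are then independent across optimal channels. Each has probability at most $q_1+q_2$, where
$$q_1=\sum_{r\le2n/m^*}\frac{m^*re^{-rx^2/2}}{250n}\le\min\Big\{\frac1{16},\frac{m^*}{nx^2}\Big\},\qquad q_2=\sum_r\frac{G(r)e^{-rx^2/2}}{250n}.$$
Since $\binom{m^*}h\le4^h$, the conditional probability of $\{W>x\}$ is at most
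$$\min\{1,(4q_1+4q_2)^h\}\le(8q_1)^h+8q_2\le\frac{8m^*2^{1-h}}{nx^2}+8q_2\le\frac C{nx^2}+8q_2 .$$

Let $M_i=\mathbb E\tau_i(x_i)$, which is at most $1+CN_i$ by Lemma 2. We have $\mathbb E\min\{r,\tau_i(x)\}\le\min\{r,M_i\}$ for $x\le x_i$, and we use the bound $r$ otherwise. By (5),
$$n\,\mathbb P\{W>x\}\le\frac C{x^2}+C\sum_{i:\Delta_i>0}\psi_i(x),\qquad \psi_i(x)=\sum_r\min\{r,M_i\}e^{-rx^2/2}+\frac4{\max\{x,x_i\}^2}.$$
Each $\psi_i$ is nonincreasing, and
$$\int_0^\infty\psi_i=\sqrt{\pi/2}\sum_r\frac{\min\{r,M_i\}}{\sqrt r}+\frac8{x_i}\le C(1+\sqrt{N_i}).$$

Now use $\mathbb E[W;W>y]=y\,\mathbb P\{W>y\}+\int_y^\infty\mathbb P\{W>x\}dx$ at $y=\Delta_{\min}/2$, together with $y\psi_i(y)\le\int_0^y\psi_i$. The term $C/x^2$ contributes $C/\Delta_{\min}$, which is absorbed because $1/\Delta_i\le\sqrt{N_i}$. ∎

**Proof of Theorem 1.** We may assume that some gap is positive. By (5), $x_i\le\Delta_i/2$. Considering the three possible ranges of $W$ gives
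$$T_i(n)\le\tau_i(x_i)+(\tau_i(\Delta_i/2)-1)\mathbf 1\{W>x_i\}+T_i(n)\mathbf 1\{W>\Delta_i/2\}.$$
Multiply by $\Delta_i$ and take expectations.

- By Lemma 2, the first term contributes at most $\Delta_i+(1+C/\sqrt\kappa)\Delta_iN_i$.
- By Cauchy–Schwarz, Lemma 2 and (6), the second contributes at most $C\Delta_i^{-1}\log(np)\min\{1,\sqrt{mN_i/n}\}$.
- Summed over $i$, the third contributes at most $2n\,\mathbb E[W;W>\Delta_{\min}/2]$, which Lemma 3 bounds.

Finally, $C\le\Delta_i+C^2/(4\Delta_i)$ and (5) give $C(1+\sqrt{N_i})\le\Delta_i+C'\Delta_iN_i/\sqrt\kappa$ for an absolute constant $C'$. ∎

**Proof of Theorem 2.** Let $s_i=T_i(n)-1$. The sums below run over $i\ne1$ with $s_i\ge1$. Let $\beta_i$ be the value of $\log(n/H_i)$ at the last selection of channel $i$. Its index is then at least $\mu^*-W_0$, so (4) gives
$$\Delta_is_i\le(a+4)\sqrt{s_i}+s_iW_0+s_iz_i(s_i)+\sqrt{2\beta_is_i}.$$
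The first terms sum to at most $(a+4)\sqrt{(m-1)n}$. By (6), the second terms have expected sum at most $2\sqrt{mn}$.

The third term is the total noise observed at node $j_i$ minus its last summand, and this difference is zero when $s_i=0$. The total has mean zero by Wald's identity. The square of the last summand is at most the sum of all the squared summands, which has mean at most $\mathbb ET_i(n)$. So the third terms have expected sum at most $\sum_{i=1}^m\sqrt{\mathbb ET_i(n)}\le\sqrt{mn}$.

For the fourth terms, let $\mathcal A_0=\{i:s_i\ge n_0\}$ and $\mathcal A_l=\{i:2^{-l}n_0\le s_i<2^{1-l}n_0\}$ for $l\ge1$. Order $\mathcal A_l$ by time of last selection. Its $q$-th member has $H_i\ge q2^{-l}n_0$ at that time, so $\beta_i\le l+\log(m/q)$. Therefore $\sum_{\mathcal A_l}\beta_i\le m(l+1)$, while $\sum_{\mathcal A_l}s_i\le2^{1-l}n$. By Cauchy–Schwarz,
$$\sum_i\sqrt{2\beta_is_i}\le\sqrt{mn}\sum_{l\ge0}\sqrt{2^{2-l}(l+1)}\le12\sqrt{mn}.$$
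Adding $\sum_i\Delta_i$ for the remaining selection of each channel completes the proof. ∎

Theorem 3 needs two more lemmas. The first bounds the total squared overestimate of $w_i$.

**Lemma 4.** *Let $e_i(s)=(w_i(s)-\nu_i-2\varepsilon\eta)_+$ and $W'=\sup_s(\mu^*-w_1(s))_+$. In the regime of Theorem 3, uniformly over instances and channels,*
$$\mathbb EW'=o(\eta),\qquad \mathbb E\sum_{s\ge B}e_i(s)^2\le(2+o(1))\log p .$$

*Proof.* Constants in $O(\cdot)$ may depend on $\varepsilon$. We drop the index $i$. After rescaling, $g_j=\mu_j-\nu$ lies in $[0,\Gamma]$ for a fixed $\Gamma$, and $\omega:=\Gamma\eta/\varepsilon\to0$.

Let $v_k(\lambda)\ge0$ be the average of $\langle q_l^\lambda,g\rangle$ over batch $k$. The error $A_k(\lambda)-\nu-v_k(\lambda)$ is an average of $B$ martingale differences of variance at most 1. There are $O(1)$ pairs $(k,\lambda)$, so the largest absolute error $\xi$ satisfies $\mathbb E\xi^2=O(1/B)$. For channel 1 we have $W'\le W_0+\xi$. Hence $\mathbb EW'=O(n_0^{-1/2})=o(\eta)$.

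For a fixed schedule, let
$$Z_l=\sum_j\exp\Big(-\sum_{l'\le l}\lambda(l')(X_j^{(l')}-\nu)\Big),\qquad Z_0=p.$$
Since $e^{-x}\le1-(1-\omega)x$ on $[0,\omega]$,
$$\mathbb E[Z_l/Z_{l-1}\mid\text{past}]\le e^{\lambda(l)^2/2}\sum_jq_l^\lambda(j)e^{-\lambda(l)g_j}\le\exp\Big(\frac{\lambda(l)^2}2-(1-\omega)\lambda(l)\langle q_l^\lambda,g\rangle\Big).$$
Put $F(\lambda)=B\sum_k[(1-\omega)\lambda_kv_k(\lambda)-\lambda_k^2/2]$. It follows that $M(\lambda)=Z_{KB}\,e^{F(\lambda)}/p$ has mean at most 1.

Keeping only the node $j_i$ gives $Z_{KB}\ge e^{-Y(\lambda)}$, where $Y(\lambda)=\sum_{l\le KB}\lambda(l)(X^{(l)}_{j_i}-\nu)$. Here $\mathbb E|Y(\lambda)|\le\sqrt{KB}\,\eta/\varepsilon=O(a)$. Since $F(\lambda)\le\log p+M(\lambda)+|Y(\lambda)|$ and there are $O(1)$ schedules,
$$\mathbb E\max_\lambda F(\lambda)\le\log p+O(a).$$
Choose $\lambda^*_k$, in hindsight, as the largest grid point not exceeding $\min_\lambda v_k(\lambda)$. Then $v_k(\lambda^*)\ge\lambda_k^*$, so $F(\lambda^*)\ge(\frac12-\omega)B\sum_k(\lambda_k^*)^2$. Therefore
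$$\mathbb E\Big[B\sum_k(\lambda_k^*)^2\Big]\le(2+o(1))\log p.\tag{7}$$

For large $p$ and $s\ge B$, (4) gives $c(s)-\nu\le z(s)+2a/\sqrt s$. The term $2a/\sqrt s$ is at most $\eta/\varepsilon$ for $s\ge B$, and at most $\varepsilon\eta$ for $s\ge KB$.

Suppose $k=\lfloor s/B\rfloor\in[K]$. If $\lambda_k^*<\eta/\varepsilon$, the batch estimate gives $e(s)\le\lambda_k^*+\xi$. Otherwise $c(s)$ gives $e(s)\le\lambda^*_k+|z(s)|$. Over these $KB$ values of $s$, we have $\mathbb E\sum(\xi+|z(s)|)^2=O(1)$. By Minkowski's inequality and (7), they contribute at most $(2+o(1))\log p$.

For $s\ge(K+1)B$,
$$\mathbb Ee(s)^2\le\mathbb E(z(s)-\varepsilon\eta)_+^2\le(2/s)\,e^{-s\varepsilon^2\eta^2/2}.$$
These terms sum to at most $4/(KB\varepsilon^2\eta^2)=o(1)$. ∎

**Lemma 5.** *Let $Q(z)=\min\{1,(1-z)_+\}$. For all $D,x\ge0$,*
$$I:=\int_{D-x}^\infty\big(DQ(z)-\tfrac14\big)_+dz\le\frac{1+\sqrt2}8\,x^2 .$$

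*Proof.* If $D\le1/4$ then $I=0$, so let $t=4D-1>0$. For $x\ge D$, direct integration gives $I=\frac t4(x-y)$ with $y=\frac{t^2+1}{4(t+1)}$. Since $x-y\le x^2/(4y)$,
$$I\le\frac{t^2+t}{4(t^2+1)}\,x^2\le\frac{1+\sqrt2}8\,x^2 .$$
For $x\le D$, we have $I=(Dx-(D-\frac12)^2)_+^2/(2D)$. This vanishes at $x=0$, and $I/x^2$ is nondecreasing in $x>0$. The bound therefore follows from the case $x=D$. ∎

**Proof of Theorem 3.** Call a pair $(i,s)$ with $i\neq1$ *used* if channel $i$ is selected when its count is $s$. For $s\ge1$, comparison with the index of channel 1 shows that a used pair satisfies
$$\Delta_i\le W'+w_i(s)-\nu_i+R(\zeta_1-\zeta_i).\tag{8}$$

Pairs with $s=0$ cost at most $m\Gamma=o(n\eta)$. By (4), (8) and $R\le2\eta$, pairs with $1\le s<B$ have expected cost at most
$$m\sum_{s\le\varepsilon n_0}\Big(\mathbb EW'+R+\frac{a+5+\sqrt{2\log_+(n_0/s)}}{\sqrt s}\Big)\le(C\sqrt\varepsilon+o(1))\,n\eta .$$

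Put $D_i=(\Delta_i-W'-2\varepsilon\eta)_+/R$ and $x_{is}=e_i(s)/R$. These depend on the samples but not on $\zeta$. Let $\Sigma$ be the sum of $D_i$ over used pairs with $s\ge B$. Those pairs cost at most $n(W'+2\varepsilon\eta)+R\Sigma$. By (8), a used pair with $D_i>0$ satisfies
$$\zeta_1\ge D_i-x_{is}+\zeta_i.\tag{9}$$
We claim that
$$\mathbb E[\Sigma\mid\text{samples}]\le\frac n4+\alpha_m\sum_{i\ne1}\sum_{s\ge B}x_{is}^2.\tag{10}$$

For $m=2$, the difference $\zeta_1-\zeta_2$ is uniform on $[-1,1]$. By (9), each $s$ with $B\le s<n$ contributes at most
$$D_2(1+x_{2s}-D_2)_+/2\le(1+x_{2s})^2/8\le(1+x_{2s}^2)/4 .$$

For $m\ge3$, each index depends only on its own channel. So the order in which channels $2,\dots,m$ are selected is the order they would follow if channel 1 were deleted. All used pairs lie in the set $\mathcal C$ of the first $n$ pairs in that order, and $\mathcal C$ does not depend on $\zeta_1$. By (9), the average of $\Sigma$ over $\zeta_1$ is at most
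$$\sum_{(i,s)\in\mathcal C,\ s\ge B}D_iQ(D_i-x_{is}+\zeta_i)\le\frac n4+\sum_{i\ne1}\sum_{s\ge B}\Big(D_iQ(D_i-x_{is}+\zeta_i)-\frac14\Big)_+ .$$
Averaging over $\zeta_i$ and applying Lemma 5 proves (10).

By (10), Lemma 4 and the choice of $R$,
$$R\,\mathbb E\Sigma\le\frac{nR}4+\frac{(2+o(1))\alpha_m(m-1)\log p}R=(1+o(1))\sqrt{2\alpha_m(m-1)n\log p}.$$
All other costs total at most $(C\sqrt\varepsilon+o(1))n\eta$, and $n\eta\le2\sqrt{(m-1)n\log p}$. ∎

**Proof of Theorem 4.** Fix $\gamma\in(0,1/3)$, and choose $\epsilon>0$ with $(1-3\gamma)(1+\epsilon/d_-)^2\le1-2\gamma$.

We draw an instance at random, independently across rows. A zero row of $d$ gets all means equal to $0$. For a row with nonzero entries $d_1,\dots,d_{k'}$, take $k'$ disjoint blocks of $b=\lfloor p/k'\rfloor\ge p/(2k)$ nodes. One uniformly chosen node of block $l$ gets mean $-d_l$, and every other node in the row gets mean $\epsilon$. Let $\mathbb P$ be the resulting law, averaged over instances.

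Fix a nonzero row $i$, and let $\mathbb P'$ be the law in which all its means are $\epsilon$ instead. Put $s=\lfloor(1-3\gamma)N_i\rfloor\le n^{o(1)}$ and $E=\{T_i(n)\le s\}$. Under $\mathbb P'$, every other channel has gap in $[\epsilon,d_++\epsilon]$. Consistency therefore gives $\mathbb P'(E)\le n^{-1+o(1)}$.

The event $E$ depends on channel $i$ only through its first $s$ samples. Their likelihood ratio is
$$L=\prod_l\frac1b\sum_{j\in\text{block }l}e^{\Lambda_{lj}},$$
where $\Lambda_{lj}$ is the log-likelihood ratio of mean $-d_l$ against mean $\epsilon$ at node $j$. Let $\Lambda_l$ be its value at the chosen node. Under $\mathbb P$, the other terms $e^{\Lambda_{lj}}$ are conditionally independent with mean 1, so
$$\mathbb E[L\mid\text{positions},(\Lambda_l)_l]\le\prod_l(1+e^{\Lambda_l}/b).$$

Put $y_l=N_id_l^2/2$. By (5), $y_l\ge\kappa(d_-/d_+)^2$. The definition of $N_i$ gives $\sum_l(y_l-\log p)_+\le\log n$.

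We have $\Lambda_l\sim\mathcal N(v_l/2,v_l)$ with $v_l=s(d_l+\epsilon)^2\le2(1-2\gamma)y_l$. Hence $\mathbb P\{\Lambda_l>(1-\gamma)y_l\}\le e^{-\gamma^2y_l/4}$. Since $\kappa\ge\log p$ and $\kappa\to\infty$, the assumption on $k$ shows that these probabilities sum to $o(1)$. Outside these events,
$$\sum_l\log(1+e^{\Lambda_l}/b)\le\sum_l\big[(1-\gamma)(y_l-\log p)_++2kp^{-\gamma}\big]\le(1-\gamma)\log n+O(1).$$
Markov's inequality now gives $\mathbb P\{L>n^{1-\gamma/2}\}\to0$. Thus
$$\mathbb P(E)\le o(1)+n^{1-\gamma/2}\,\mathbb P'(E)\to0,$$
and $\mathbb ET_i(n)\ge(1-3\gamma-o(1))N_i$.

Multiply by $\Delta_i$ and sum over $i$. Some instance has regret at least the average, and $\gamma$ is arbitrary. ∎

**Proof of Theorem 5.** Let $k\in[m-1]$ be the integer nearest to $(2m-1)/3$. For $b>0$, put $\Delta=b\sqrt{k/n}$ and $s=\lceil n/k\rceil$.

Under the law $\mathbb Q$, each channel independently has one uniformly placed node of mean $0$, and all other means equal $\Delta$. The law $\mathbb P_i$ differs only in that all means of channel $i$ equal $\Delta$. Let $\delta$ be the total variation distance between the two laws of the first $s-1$ samples of channel $i$.

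Couple the two runs so that they share the policy's randomness and the samples of the other channels, and so that these $s-1$ samples agree with probability $1-\delta$. Let $t_i$ be the round of the $s$-th selection of $i$ in the $\mathbb Q$-run, or $n$ if there is none. When the samples agree, the selections coincide through round $t_i$. Hence
$$\mathbb E_iT_i(n)\le\mathbb E_{\mathbb Q}[T_i(n)+n-t_i]+n\delta.$$
The $l$-th smallest $t_i$ is at least $\min\{n,ln/k\}$, so $\sum_i(n-t_i)\le n(k-1)/2$. The regret under $\mathbb P_i$ is $\Delta(n-\mathbb E_iT_i(n))$. Averaging over $i$ shows that some instance has
$$\mathcal R_n\ge n\Delta\Big(1-\frac{k+1}{2m}-\delta\Big),\qquad\text{where }1-\frac{k+1}{2m}\ge\frac12 .\tag{11}$$

By sufficiency, $\delta$ is the distance between $\mathcal N(0,I_p)$ and the mixture that shifts one uniform coordinate by $b'=\Delta\sqrt{s-1}\le b$. Convexity gives $\delta\le b/2$.

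For a second bound, write $\delta=\mathbb E(1-L)_+$ with $L=p^{-1}\sum_je^{b'Z_j-b'^2/2}$ and $Z\sim\mathcal N(0,I_p)$. Suppose $b+x\le a$ with $x\ge0$, and let $L'$ keep only the terms with $Z_j\le b'+x$. Then $1-\mathbb EL'\le e^{-x^2/2}$ and $\operatorname{Var}L'\le p^{-1}e^{b'^2/2+b'x}\le e^{-x^2/2}$. Therefore
$$\delta\le1-\mathbb EL'+\sqrt{\operatorname{Var}L'}\le2e^{-x^2/4}.$$

For $p$ above a large absolute constant, take $x=\sqrt a$ and $b=a-\sqrt a$. Then $\delta\le1/4$, and $\delta\to0$ as $p\to\infty$. For smaller $p$, take $b=1/2$. In both cases the means lie in the stated range, and (11) gives the first bound because $k\ge m/3$.

For the second bound, write $y=2m-1$ and $k=(y+\iota)/3$ with $\iota\in\{-1,0,1\}$. Then
$$2k\Big(1-\frac{k+1}{2m}\Big)^2=\frac{4y^3-3\iota^2y+\iota^3}{54m^2}\ge\frac{(y-1)(2y+1)^2}{54m^2}=\frac{16}{27}(m-1)\Big(1-\frac1{4m}\Big)^2 .$$
For $m=2$ the left side equals $1/2$. Substituting into (11) with $b=(1-o(1))\sqrt{2\log p}$ completes the proof. ∎
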